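# Nearly Tight Bounds for Constrained Maximization of Zero Order Approximately Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang et al. measure the non-submodularity of a non-negative set function by its zero order approximate submodularity coefficient, the largest $c\le 1$ with $f(A)+f(B)\ge c\,[f(A\cup B)+f(A\cap B)]$ for all $A,B$. We determine what this coefficient alone guarantees to randomized algorithms with polynomially many oracle queries, for $c$ bounded away from zero. Under a $p$-independence system on $n$ elements, the best approximation ratio is
$$p+(1-c)(pn)^{\frac12\log_2(2/c)}$$
up to polylogarithmic factors in $n$, whether or not $f$ is monotone. If $1-c=o(\sqrt{p/n}/\log^2n)$, then for every fixed $\delta>0$ we obtain the ratio $(1+\delta)(p+3\sqrt p+6)$, and $(1+\delta)(p+1)$ for monotone functions. Without any constraint, the best ratio is $2\pm o(1)$ when $1-c=o(n^{-1/2})$, and $4/c^2-o(1)$ when $1-c=\omega(n^{-1/2}\log n)$.

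**Keywords:** Approximation algorithms · Non-submodular maximization · Independence system constraint · Query complexity

## 1 Introduction

Many selection problems in machine learning and economics ask for a feasible set of largest utility. When the utility is submodular, simple algorithms perform well under very general constraints. On a $p$-independence system, the greedy algorithm has ratio $p+1$ for monotone functions [12], and Repeat-Greedy has ratio $p+O(\sqrt p)$ for non-monotone functions [11]. Without any constraint, the best ratio is $2$ [5, 10].

Yang et al. [22] asked what remains of these guarantees when the utility is neither monotone nor submodular. Their ratio depends on four parameters. Three of them compare marginal values and come from the study of monotone functions. The fourth is their own zero order approximate submodularity coefficient $c$, which relaxes the submodular inequality by a multiplicative factor. It remains meaningful without monotonicity, but their results do not say what it guarantees by itself. This paper answers that question.

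### 1.1 Our Contributions

Throughout, $f$ is non-negative, $1\le p\le n$, and $c\ge c_0$ for an arbitrary fixed $c_0>0$. Algorithms are randomized and may query $f$ on any set. Put
$$\kappa=\log_2(2/c),\qquad \rho=p+(1-c)(pn)^{\kappa/2}.$$

- We give a polynomial time $O(\rho\log^5n)$-approximation under any $p$-independence system (Theorem 4). Every algorithm with polynomially many queries has ratio at least $\rho/\log^{O(1)}n$, even for monotone functions (Theorem 5).
- For fixed $\delta>0$, if $1-c$ is at most a small constant times $\sqrt{p/n}/\log^2n$, we obtain the ratio $(1+\delta)(p+3\sqrt p+6)$, and $(1+\delta)(p+1)$ for monotone functions (Theorem 3). By Theorem 5, the range of $1-c$ that admits ratio $O(p)$ is larger than this by at most a polylogarithmic factor.
- Without any constraint, the ratio $2+o(1)$ is attainable when $1-c=o(n^{-1/2})$ (Theorem 2). Once $1-c=\omega(n^{-1/2}\log n)$, the ratio $4/c^2$ of a uniformly random set is asymptotically optimal for polynomially many queries (Theorem 6). In particular, the $(3/c^2+\epsilon)$ bound of [22] needs its additional curvature assumption.

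Every use of the relaxed inequality loses a fraction $1-c$ of the whole function value, and the classical analyses use it once per element. We instead measure marginal values against a random background set. Along the direction of any subset, the averaged function is close to a concave function of one variable, so the total error grows only as a square root. The main remaining difficulty is that the background is infeasible, and its value must be charged to feasible sets.

### 1.2 The Organization

Section 2 reviews earlier work, and Sect. 3 fixes the model. Section 4 contains a greedy algorithm (Sect. 4.1), an unconstrained algorithm (Sect. 4.2), and the core algorithm (Sect. 4.3). The lower bounds are proved in Sect. 5, and Sect. 6 concludes.

## 2 Related Works

**Non-monotone Submodular Optimization.** For the unconstrained problem, Feige et al. [10] showed that a random set has ratio $4$ and that beating $2$ takes exponentially many queries. The double greedy algorithm of Buchbinder et al. [5] attains $2$. We use its fractional form, in which all coordinates move together, as in [7]. For $p$-independence systems, Gupta et al. [13] combined repeated greedy runs with unconstrained maximization, and Feldman et al. [11] sharpened this to $p+O(\sqrt p)$. Our outer loop is theirs, and our decreasing thresholds follow [2]. Aggarwal [1] recently obtained $p+O(\log p)$, so we claim no improvement at $c=1$.

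**Non-submodular Maximization.** The submodularity ratio yields constant guarantees for monotone functions under cardinality [9] and matroid [6] constraints. Santiago and Yoshida [21] gave a variant for non-monotone functions. These conditions control individual marginal values, which the coefficient $c$ does only up to a fraction of the total value.

**Approximate Submodularity.** The closest work is by Horel and Singer [16], who assume that $f$ is within a factor $1\pm\zeta$ of a monotone submodular function. They showed that greedy has a constant ratio on matroids of rank $k$ when $\zeta$ is a small multiple of $1/k$. They also showed that no constant ratio is possible for $\zeta\ge n^{-1/2+\Omega(1)}$. For fixed $\zeta$, Hassidim and Singer [14] proved hardness $n^{1/2-o(1)}$. Such functions have coefficient at least $(1-\zeta)/(1+\zeta)$, and our lower bounds build on the hidden-set constructions of [10, 14, 16]. The class studied here is substantially larger (Proposition 1).

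Chierichetti et al. [8] relaxed the submodular inequality by an additive $\Delta$. They showed that the worst-case distance to a submodular function is between $\Omega(\sqrt n\Delta)$ and $O(n^2\Delta)$. Smoothing by random sets has been used against stochastic noise [3, 14], and smoothed gradients have been used in approximately convex optimization [20]. Our Lemma 2 is a multiplicative relative of the stability theorem of Hyers and Ulam [17]. The sampling in Lemma 6 is in the spirit of Karger [19].

## 3 Preliminaries

We are given a ground set $\mathcal V$ of size $n$ and a function $f:2^{\mathcal V}\to\mathbb R_{\ge0}$. We write $\log$ for $\log_2$, and $z^+=\max\{z,0\}$.

**Definition 1 ([22]).** *For $c\in(0,1]$, the function $f$ is $c$-submodular if*
$$f(A)+f(B)\ge c\,[f(A\cup B)+f(A\cap B)]\qquad\forall A,B\subseteq\mathcal V.\tag{1}$$
*The largest such $c$ is its zero order approximate submodularity coefficient.*

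We set $\varepsilon=1-c$. Yang et al. also define the coefficient for more than two sets, but we assume only (1).

Their submodularity ratio $\gamma$ and inverse generalized curvature $\check\alpha$ are of a different nature. Taken literally, the defining inequalities include $d\ge\gamma d$ and $d\ge(1-\check\alpha)d$ for every marginal value $d$. So either $\gamma<1$ or $\check\alpha>0$ forces monotonicity. Inequality (1) does not.

**Definition 2.** *A nonempty family $\mathcal I\subseteq2^{\mathcal V}$ closed under subsets is a $p$-independence system if, for every $X\subseteq\mathcal V$, the sizes of any two bases (maximal independent subsets) of $X$ differ by a factor of at most $p$.*

The problem is to approximate $OPT=\max_{S\in\mathcal I}f(S)$, given $p$, a value oracle and an independence oracle. An algorithm has ratio $\alpha$ if it returns an independent set of expected value at least $OPT/\alpha$.

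We first show that (1) is much weaker than pointwise closeness to a submodular function.

**Proposition 1.** *For even $n$ and $n^{-2}\le\varepsilon<1$, there is a monotone $c$-submodular $f$ such that, for any submodular $g$ and $\zeta\in[0,1)$, the bounds $(1-\zeta)g\le f\le(1+\zeta)g$ imply $\zeta\ge\sqrt\varepsilon/8$.*

*Proof.* Split $\mathcal V$ into pairs, and let $P(S)$ count the pairs contained in $S$. With $s=|S|/n$, put $f(S)=1+2s-s^2+4\sqrt\varepsilon P(S)/n$. If $h=\min\{|A\setminus B|,|B\setminus A|\}/n$, then
$$f(A\cup B)+f(A\cap B)-f(A)-f(B)\le4\sqrt\varepsilon h-2h^2\le2\varepsilon.$$
Since $f\ge1$, this gives (1).

Let $R_+$ contain each whole pair independently with probability $1/2$. Let $R_-$ contain one random element from each pair. Changing one pair at a time shows that $\mathbb Eg(R_+)\le\mathbb Eg(R_-)$. However, $\mathbb Ef(R_-)=7/4$ and $\mathbb Ef(R_+)=7/4-1/(2n)+\sqrt\varepsilon$. Hence $(1+\zeta)/(1-\zeta)\ge1+2\sqrt\varepsilon/7$. ∎

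For $\varepsilon=n^{-2/3}$, Theorem 3 gives a constant ratio under a cardinality constraint. Yet the pointwise error can be $n^{-1/3}/8$, where the pointwise model admits no constant ratio [16].

For $x\in[0,1]^{\mathcal V}$, let $R(x)$ contain each $u$ independently with probability $x_u$. The multilinear extension is $F(x)=\mathbb Ef(R(x))$, and $\partial_uF(x)=\mathbb E[f(R(x)+u)-f(R(x)-u)]$. Parts (c) and (e) below extend the sampling lemmas of [10] and [4].

**Lemma 1.** *Let $f$ be $c$-submodular.*

- (a) *If $x,a,b\ge0$ and $x+a+b\le\mathbf 1$, then $F(x+a)+F(x+b)\ge c\,[F(x+a+b)+F(x)]$.*
- (b) *$f(X_1\cup\dots\cup X_m)\le c^{-\lceil\log m\rceil}\sum_if(X_i)$.*
- (c) *$F(\frac12\mathbf 1_S)\ge c^2f(T)/4$ for all $T\subseteq S$.*
- (d) *If $X_1,\dots,X_m$ are disjoint, then $\sum_if(Y\cup X_i)\ge c^{\lceil\log m\rceil}(m-1)f(Y)$.*
- (e) *If $m$ is a positive integer and $z\in[0,1/m]^{\mathcal V}$, then $\mathbb Ef(Y\cup R(z))$ and $\mathbb Ef(Y\setminus R(z))$ are both at least $c^{\lceil\log m\rceil}(1-1/m)f(Y)$.*

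*Proof.* (a) Independently put each $u$ in both $A$ and $B$ with probability $x_u$, in $A$ only with probability $a_u$, and in $B$ only with probability $b_u$. Take expectations in (1).

(b), (d) Merge the sets along a balanced binary tree, applying (1) at each node. In (b) discard the intersections. In (d) each of the $m-1$ intersections equals $Y$, and we discard the final union.

(c) Two uses of (a) give $2F(\frac12\mathbf 1_S)\ge cF(\mathbf 1_T+\frac12\mathbf 1_{S\setminus T})\ge c^2f(T)/2$.

(e) There are $m$ disjoint random sets, each distributed as $R(z)$. Apply (d) to $f$, and to the $c$-submodular function $S\mapsto f(\mathcal V\setminus S)$. ∎

The following conventions apply in Sects. 4.1 and 4.3. The accuracy $\delta$ is fixed, and $1/\delta\ge20$ is an integer. We assume $n\ge1/\delta$, since smaller instances can be enumerated. We delete all dependent singletons and keep $n$ as an upper bound on $|\mathcal V|$. Put
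$$M=\max_{|T|\le1}f(T),\qquad1+\sigma=c^{-(\lceil\log n\rceil+2)}.$$
Then $c^{-\lceil\log m\rceil}\le1+\sigma$ for $m\le4n$, and $\sigma=O(\varepsilon\log n)$ when $\varepsilon\le1/\log n$. By Lemma 1(b), we may assume $M>0$, and $f\le2n^2M$ when $c\ge1/2$.

A *candidate* is a vector $y\in[0,1]^{\mathcal V}$ with independent support. Our algorithms record polynomially many candidates, always including $0$ and the unit vectors. At the end they draw one set $R(y)$ for each candidate and return the best. Given the list, the expected value of the output is at least
$$ALG=\max\{F(y):y\text{ is recorded}\}\ge M.$$
It therefore suffices to compare $OPT$ with $ALG$.

## 4 Algorithms

### 4.1 Greedy Algorithm with a Random Background

Algorithm 1 receives a set $U\subseteq\mathcal V$, a scale $\tau\ge M$, and background rates $0<q_1\le\dots\le q_L\le\delta$. The number of levels and the thresholds are
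$$L=\Big\lceil\frac1\delta\ln\frac n{\delta p}\Big\rceil,\qquad\theta_\ell=\tau e^{-\delta\ell}.$$
Thus $L=O(\delta^{-1}\log n)$ and $\delta\tau/(2n)\le\theta_L\le\delta p\tau/n$. The vector $x$ holds the solution together with the background, and $y$ holds the solution alone.

**Algorithm 1.** Smoothed Greedy$(U,\tau,q_1,\dots,q_L)$

```
1: x ← 0, y ← 0, S ← ∅, A ← U
2: for ℓ = 1, ..., L do
3:    x_u ← q_ℓ for every u ∈ A
4:    while some u ∈ A has estimated ∂_u F(x) ≥ θ_ℓ do
5:       S ← S + u,  x_u ← 1,  y_u ← 1 − q_ℓ
6:       A ← {v ∈ A − u : S + v ∈ I}
7:    record y as a candidate
8: return S
```

The estimates are fresh sample averages. We analyze the algorithm only when $c\ge1/2$, so $f\le2n^2\tau$. By Hoeffding's inequality [15], polynomially many samples make all estimates in all calls accurate within $\delta\theta_L$, with probability at least $1-\delta$. We assume this event from now on.

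Let $x^\ell,y^\ell,S^\ell,A^\ell$ be the values at the end of level $\ell$, where $\ell=0$ denotes the start. Let $\bar x^\ell$ be $x$ after line 3 of level $\ell$, and let $s_\ell=|S^\ell\setminus S^{\ell-1}|$. Then
$$(1-\delta)^2s_\ell\theta_\ell\le F(x^\ell)-F(\bar x^\ell)\le F(y^\ell)-F(y^{\ell-1})+\sigma[F(\bar x^\ell)+F(y^\ell)].\tag{2}$$
The first inequality holds because an insertion raises $F(x)$ by exactly $(1-q_\ell)\partial_uF(x)$. The second is Lemma 1(a), since $y^{\ell-1}\le\bar x^\ell$ and $x^\ell-\bar x^\ell=y^\ell-y^{\ell-1}\ge0$.

**Theorem 1.** *Let $\Lambda\ge1$ satisfy $\sigma L\Lambda\le\delta$. Suppose that a run of Algorithm 1 with accurate estimates has $F(y^\ell)\le\tau$ and $F(x^\ell)\le\Lambda\tau$ for all $\ell$. Then for every independent $Q\subseteq U$ there are $b_1,\dots,b_L\ge0$, with $\sum_\ell b_\ell\le|Q|$ and $\sum_\ell b_\ell\theta_\ell=O(p\tau)$, such that*
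$$f(S\cup Q)\le(1+O(\delta))\Big(p+\Lambda+3\sigma\Lambda\sum_{\ell=1}^L\sqrt{b_\ell/q_\ell}\Big)\tau.$$

The proof needs two lemmas.

**Lemma 2.** *Let $b\le n$, and let $g:\{0,\dots,b\}\to\mathbb R_{\ge0}$ satisfy $g(j)\ge\frac c2[g(j-d)+g(j+d)]$ whenever $0\le j-d\le j+d\le b$. Then the least concave majorant $\hat g$ of $g$ satisfies $\hat g\le(1+\sigma)g$.*

*Proof.* Fix $i<j<k$. It suffices to compare $g(j)$ with the chord of $g$ between $i$ and $k$. Start a walk at $j$. From position $m$, it moves to $m\pm\min\{m-i,k-m\}$ with equal probabilities. It stops on reaching $i$ or $k$, say at time $T$ and position $X_T$.

Each step stops the walk with probability at least $1/2$, so $\Pr[T>t]\le2^{-t}$. Until time $T$, the process $c^tg(X_t)$ is a bounded supermartingale. Hence $g(j)\ge\mathbb E[c^Tg(X_T)]$.

The walk itself is a martingale. So each endpoint is reached with probability equal to its weight in the chord, and this weight is at least $1/n$. Conditioned on either endpoint, the mean of $T$ is therefore at most
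$$\sum_{t\ge0}\min\{1,n2^{-t}\}\le\lceil\log n\rceil+2.$$
By Jensen's inequality, the conditional mean of $c^T$ is at least $1/(1+\sigma)$. ∎

**Lemma 3.** *Let $B\subseteq\mathcal V$, $b=|B|$ and $\sigma\le1/4$.*

- (a) *If $x_u=q\in(0,1/4]$ for all $u\in B$, and $0\le t\le1-q$, then*
$$F(x+t\mathbf 1_B)\le(1+\sigma)\Big(F(x)+t\sum_{u\in B}\partial_uF(x)\Big)+3\sigma t\sqrt{b/q}\,F(x).$$
- (b) *If $0\le t\le1$, then $F(t\mathbf 1_B)\le f(\emptyset)+(1+\sigma)tbM$.*

*Proof.* Assume $b\ge1$. Order $B$ uniformly at random, let $P_j$ be its first $j$ elements, and put $g(j)=\mathbb Ef((R(x)\setminus B)\cup P_j)$. The sets $P_j$ and $P_{j-d}\cup(P_{j+d}\setminus P_j)$ are both uniform $j$-subsets of $B$. Their union is $P_{j+d}$ and their intersection is $P_{j-d}$. So Lemma 2 applies to $g$.

Let $\varphi(w)$ and $\hat\varphi(w)$ be the means of $g$ and $\hat g$ under $\mathrm{Bin}(b,w)$. Then $\varphi(q+t)=F(x+t\mathbf 1_B)$ and $\varphi\le\hat\varphi\le(1+\sigma)\varphi$. The function $\hat\varphi$ is concave, because $\hat\varphi''$ is a non-negative combination of second differences of $\hat g$. Consequently,
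$$F(x+t\mathbf 1_B)\le\hat\varphi(q)+t\hat\varphi'(q).\tag{3}$$
For (b), take $x=0$ and $q=0$. Then $\hat\varphi(0)=f(\emptyset)$ and $\hat\varphi'(0)\le b\hat g(1)\le(1+\sigma)bM$.

For (a), let $N\sim\mathrm{Bin}(b,q)$ and $\mu=bq$. We have $q(1-q)\varphi'(q)=\mathbb E[g(N)(N-\mu)]$, and likewise for $\hat\varphi$. Since $0\le(1+\sigma)g-\hat g\le\sigma\hat g$,
$$q(1-q)\,[\hat\varphi'(q)-(1+\sigma)\varphi'(q)]\le\sigma\,\mathbb E[\hat g(N)(\mu-N)^+].\tag{4}$$
Fix an integer $j\le\mu$. A binomial variable satisfies $\Pr[N\ge\lfloor\mu\rfloor]\ge1/2$ [18]. Concavity and non-negativity give $\hat g(i)\ge(1-i/b)\hat g(j)$ for $i\ge j$. Therefore $\hat\varphi(q)\ge(1/2-q)\hat g(j)\ge\hat g(j)/4$.

Also $\mathbb E(\mu-N)^+\le\frac12\sqrt{bq(1-q)}$. Substituting both bounds in (4) yields
$$\hat\varphi'(q)-(1+\sigma)\varphi'(q)\le2\sigma\hat\varphi(q)\sqrt{\frac b{q(1-q)}}\le3\sigma\varphi(q)\sqrt{b/q}.$$
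Now use (3) and $\varphi'(q)=\sum_{u\in B}\partial_uF(x)$. ∎

*Proof of Theorem 1.* By (2), $F(\bar x^\ell)\le F(x^\ell)\le\Lambda\tau$. Summing (2) over all levels gives
$$(1-\delta)^2\sum_\ell s_\ell\theta_\ell\le\tau+\sigma L(\Lambda+1)\tau\le(1+2\delta)\tau.$$

For $0\le\ell\le L$, let $Q_\ell$ consist of those $u\in Q\setminus S$ for which $\ell$ is the last index with $u\in A^\ell$. Put $b_\ell=|Q_\ell|$. For $\ell<L$, the set $S^{\ell+1}$ is a base of $S^{\ell+1}\cup Q_0\cup\dots\cup Q_\ell$. Hence $b_0+\dots+b_\ell\le p(s_1+\dots+s_{\ell+1})$. Since the thresholds decrease, summation by parts gives
$$\sum_{\ell=0}^Lb_\ell\theta_\ell\le pe^\delta\sum_{\ell=1}^Ls_\ell\theta_\ell+n\theta_L\le(1+O(\delta))p\tau.\tag{5}$$

Let $a^\ell$ equal $1-x^L_u$ on $Q_\ell$ and zero elsewhere. Both $a^\ell$ and $x^\ell$ are constant on $Q_\ell$. For $\ell\ge1$, every $u\in Q_\ell$ has $x^\ell_u=q_\ell$ and $\partial_uF(x^\ell)\le(1+\delta)\theta_\ell$. Put $e_0=0$, and $e_\ell=3\sigma\Lambda\tau\sqrt{b_\ell/q_\ell}$ for $\ell\ge1$. Lemma 3, with part (b) used for $\ell=0$, gives
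$$F(x^\ell+a^\ell)\le(1+\sigma)[F(x^\ell)+(1+\delta)b_\ell\theta_\ell]+e_\ell.$$

Let $Z_\ell=F(x^L+a^0+\dots+a^\ell)$ and $Z_{-1}=F(x^L)$. Lemma 1(a) with base point $x^\ell$ gives
$$\begin{aligned}Z_\ell&\le(1+\sigma)[Z_{\ell-1}+F(x^\ell+a^\ell)]-F(x^\ell)\\&\le(1+\sigma)Z_{\ell-1}+3\sigma\Lambda\tau+(1+O(\delta))(b_\ell\theta_\ell+e_\ell).\end{aligned}$$
Unroll this recursion, using $\sigma L\Lambda\le\delta$ and (5). We obtain
$$Z_L\le(1+O(\delta))\Big(\Lambda\tau+p\tau+\sum_\ell e_\ell\Big).$$
The vector defining $Z_L$ equals $1$ on $S\cup Q$ and is at most $\delta$ elsewhere. By Lemma 1(e), $Z_L\ge(1-\delta)f(S\cup Q)/(1+\sigma)$. ∎

### 4.2 Double Greedy Applied to the Unconstrained Problem

In this subsection all sets are feasible, so $0\le f\le OPT$. With polynomially many samples, all estimates in Algorithm 2 are accurate within $\delta\cdot OPT/n$, with probability at least $1-\delta$.

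**Algorithm 2.** Smoothed Double Greedy$(\delta)$

```
1: x ← δ·1,  y ← (1−δ)·1,  K ← n²/δ,  η ← (1−2δ)/K
2: repeat K times
3:    for each u, estimate a_u ≈ ∂_u F(x) and b_u ≈ −∂_u F(y)
4:    w_u ← a_u⁺/(a_u⁺ + b_u⁺), or 1 if the denominator is 0
5:    x ← x + ηw,  y ← y − η(1 − w)
6: return R(x)
```

**Theorem 2.** *Let $f$ be $c$-submodular and let there be no constraint. A uniformly random set has expected value at least $\frac{c^2}4OPT$. For every integer $1/\delta\ge3$, Algorithm 2 runs in time polynomial in $n$ and $1/\delta$ and has expected value at least*
$$\Big(\frac12-O\big(\delta+\varepsilon\sqrt{n/\delta}\big)\Big)OPT.$$

If $\varepsilon=o(n^{-1/2})$, then taking $\delta$ of order $\max\{(\varepsilon\sqrt n)^{2/3},1/n\}$ gives ratio $2+o(1)$. The proof rests on an aggregate form of diminishing returns.

**Lemma 4.** *If $x\le y$ lie in $[\delta,1-\delta]^{\mathcal V}$, then*
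$$\sum_u(\partial_uF(y)-\partial_uF(x))^+\le\Gamma:=\varepsilon\sqrt{2n/\delta}\cdot OPT.$$

*Proof.* Let $B$ index the positive terms. The sum equals $\psi'(0)$, where $\psi(t)=F(y+t\mathbf 1_B)-F(x+t\mathbf 1_B)$.

Let $Z$ contain each element of $B$ independently with probability $2\delta$. Draw coupled sets $X\subseteq Y\subseteq\mathcal V\setminus Z$, independently across elements. Use the probabilities $x_u,y_u$ outside $B$, and $\frac{x_u-\delta}{1-2\delta},\frac{y_u-\delta}{1-2\delta}$ on $B\setminus Z$. Then add each element of $Z$ to both sets with probability $\frac12+\frac t{2\delta}$. The resulting sets are distributed as $R(x+t\mathbf 1_B)$ and $R(y+t\mathbf 1_B)$.

Condition on $X,Y,Z$. Let $P_j$ be the first $j$ elements of $Z$ in a random order, and put $h(j)=\mathbb E[f(Y\cup P_j)-f(X\cup P_j)]$. For $i<j$, applying (1) to $X\cup P_j$ and $Y\cup P_i$ gives $h(j)-h(i)\le2\varepsilon\,OPT$. Let $b=|Z|$ and $N\sim\mathrm{Bin}(b,\frac12)$. By the symmetry of $N$, the conditional derivative at $t=0$ is
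$$\frac2\delta\,\mathbb E\big[h(N)(N-\tfrac b2)\big]=\frac2\delta\,\mathbb E\big[(h(N)-h(b-N))(N-\tfrac b2)^+\big]\le\frac{\varepsilon\sqrt b}\delta\,OPT.$$
Finally, $\mathbb E\sqrt{|Z|}\le\sqrt{2\delta n}$. ∎

*Proof of Theorem 2.* The first claim is Lemma 1(c). For the second, let $Q$ be optimal, and let the vector $o$ agree with $y$ on $Q$ and with $x$ elsewhere. We track $\Psi=F(o)+\frac12[F(x)+F(y)]$.

Since $x\le o\le y$, Lemma 4 shows that the first order change of $\Psi$ in one step, divided by $\eta$, is at least
$$\sum_u\Big(\frac{w_ua_u+(1-w_u)b_u}2-\max\{(1-w_u)a_u,\,w_ub_u\}\Big)-2\Gamma-O(\delta)OPT.$$
If $a_u,b_u>0$, the summand is $(a_u-b_u)^2/(2(a_u+b_u))\ge0$. If exactly one of them is positive, it is half of that one. Otherwise it is $a_u/2\ge(a_u+b_u)/2$. By Lemma 4, the sum is thus at least $-\Gamma/2-O(\delta)OPT$.

Second derivatives of $F$ are at most $2\,OPT$ in absolute value. So the remainders over all steps total $O(K\eta^2n^2)OPT=O(\delta)OPT$. At the end $x=y=o$, and therefore
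$$2F(x)\ge F(o^0)-\tfrac52\Gamma-O(\delta)OPT,$$
where $o^0$ is $1-\delta$ on $Q$ and $\delta$ elsewhere. The two parts of Lemma 1(e) give $F(o^0)\ge c^{2\lceil\log(1/\delta)\rceil}(1-\delta)^2OPT$. Since $\varepsilon\log(1/\delta)=O(\varepsilon/\sqrt\delta)$, the theorem follows. ∎

### 4.3 The Core Algorithm

Algorithm 3 places Algorithm 1 inside the loop of [11, 13] and tries all scales.

**Algorithm 3.** Repeat Smoothed Greedy$(U,q_1,\dots,q_L,r)$

```
1: for τ = M, (1+δ)M, (1+δ)²M, ..., up to the first value ≥ 2n²M do
2:    U_1 ← U
3:    for i = 1, ..., r do
4:       S_i ← Smoothed Greedy(U_i, τ, q_1, ..., q_L)
5:       record (1/2)·1_{S_i} as a candidate
6:       U_{i+1} ← U_i \ S_i
```

Recall that $ALG$ is the maximum over all candidates recorded in the whole execution. When $c\ge1/2$, one of the scales satisfies $ALG\le\tau\le(1+\delta)ALG$. From now on $\tau$ denotes this scale, and we analyze only the runs that use it. In these runs the hypothesis $F(y^\ell)\le\tau$ holds automatically.

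**Lemma 5.** *Let $2\le r\le4n$. Suppose that $f(S_i\cup Q')\le\alpha\tau$ for all $i$ and all independent $Q'\subseteq U_i$. Then every independent $Q\subseteq U$ satisfies*
$$f(Q)\le(1+\sigma)^3\Big(\alpha+\frac\alpha{r-1}+2r\Big)\tau.$$

*Proof.* The set $S_i\cup Q$ is the union of $S_i\cup(Q\cap U_i)$ and the sets $Q\cap S_j$ with $j<i$. Lemma 1(b) and (c) give $f(S_i\cup Q)\le(1+\sigma)^2(\alpha+4(i-1))\tau$. Sum over $i$, and apply Lemma 1(d) to the disjoint sets $S_i$. ∎

It remains to choose the rates. When $\varepsilon$ is small, we let the background grow as the threshold falls. New background then lands only on elements whose marginal values are known to be small.

**Theorem 3.** *For every fixed $\delta>0$ there is $a_\delta>0$ with the following property. If $f$ is $c$-submodular and $1-c\le a_\delta\sqrt{p/n}/\log^2n$, then a polynomial time algorithm has ratio $(1+\delta)(p+3\sqrt p+6)$ under any $p$-independence system. If $f$ is also monotone, its ratio is $(1+\delta)(p+1)$.*

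*Proof.* It suffices to prove the ratios with $1+O(\delta)$ in place of $1+\delta$. Run Algorithm 3 on $\mathcal V$ with
$$r=\lceil\sqrt p\rceil+1,\qquad\beta=\delta/L,\qquad q_\ell=\beta e^{\delta\ell}/n.$$
Then $nq_\ell\theta_\ell=\beta\tau$ and $q_\ell\le e^\delta/(Lp)\le\delta/p$. Choose $a_\delta$ so that $\sigma\le\beta\sqrt{\delta p/n}$. In particular, $\sigma\le\beta\sqrt\delta$ and $\sigma\sqrt{nq_\ell}\le\beta\delta$.

We claim that each run satisfies
$$F(x^\ell)\le F(y^\ell)+7\beta\ell\tau.\tag{6}$$
This is clear for $\ell=0$. Assume it for $\ell-1$, so that $F(x^{\ell-1})\le2\tau$. For $\ell\ge2$, apply Lemma 3(a) with $B=A^{\ell-1}$ and $t=q_\ell-q_{\ell-1}\le q_{\ell-1}$. It gives
$$F(\bar x^\ell)-F(x^{\ell-1})\le2\sigma\tau+(1+\sigma)(1+\delta)\beta\tau+6\sigma\sqrt{nq_{\ell-1}}\,\tau\le4\beta\tau.$$
For $\ell=1$, the same final bound follows from Lemma 3(b). Hence $F(\bar x^\ell)\le F(y^{\ell-1})+(7\ell-3)\beta\tau\le2\tau$. The error term in (2) is then at most $3\beta\tau$, which proves (6).

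Theorem 1 now applies with $\Lambda=1+7\delta$, since $\sigma L\Lambda\le2\delta^{3/2}\le\delta$. By the Cauchy–Schwarz inequality,
$$\sigma\sum_\ell\sqrt{b_\ell/q_\ell}=\sigma\sqrt{\frac n{\beta\tau}}\sum_\ell\sqrt{b_\ell\theta_\ell}=O\big(\sigma\sqrt{pnL/\beta}\big)=O(\delta p).$$
So the hypothesis of Lemma 5 holds with $\alpha=(1+O(\delta))(p+1)$. If $f$ is monotone, the first run already gives $OPT\le\alpha\tau$. In general, Lemma 5 gives $OPT\le(1+O(\delta))(p+3\sqrt p+6)\tau$. ∎

For larger $\varepsilon$, marginal values are too inaccurate to control the growth of the background. We then split the ground set into layers. In each layer, a fixed background can be covered by a few independent sets.

**Theorem 4.** *Fix $c_0>0$. There is a polynomial time algorithm with ratio $O(\rho\log^5n)$ for all $c$-submodular functions with $c\ge c_0$ and all $p$-independence systems, where $\rho=p+(1-c)(pn)^{\kappa/2}$.*

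A *greedy cover* of a set $R$ consists of a base $J_1$ of $R$, a base $J_2$ of $R\setminus J_1$, and so on until $R$ is exhausted.

**Lemma 6.** *Let $\delta=1/20$ and $q^{(i)}=2^{1-i}\delta$. A polynomial time procedure partitions $\mathcal V$ into at most $\lceil\log n\rceil$ layers $\mathcal V_i$ and records candidates, so that the following hold.*

- (a) *Every independent subset of $\mathcal V_i$ has size at most $20pq^{(i)}n$.*
- (b) *If $\sigma\le1$, then with probability at least $1-\delta$ we have $F(q^{(i)}\mathbf 1_U)\le\Lambda_0\,ALG$ for all $i$ and all $U\subseteq\mathcal V_i$, where $\Lambda_0=O(\log^2n)$.*

*Proof.* Phase $i$ has rate $q=q^{(i)}$ and works on a set $X$, which is $\mathcal V$ at the start of phase 1. For an independent $J\subseteq X$, put
$$\mathrm{cl}(J)=J\cup\{u\in X:J+u\notin\mathcal I\}.$$
Call a nonempty $J$ *dense* if $|\mathrm{cl}(J)|\ge|J|/q$.

Draw a batch of $N=\Theta(n^4\log n)$ samples of $R(q\mathbf 1_X)$, and compute a greedy cover of each. If some member $J$ of a cover is dense, remove $\mathrm{cl}(J)$ from $X$ and draw a fresh batch. Otherwise set $\mathcal V_i=X$, and record $\frac12\mathbf 1_J$ for every member $J$ of these covers. The next phase works on the removed elements.

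A phase draws at most $n+1$ batches. No set is dense once $q<1/n$, so there are at most $\lceil\log n\rceil$ phases.

(a) This is trivial for $i=1$. Since $J$ is a base of $\mathrm{cl}(J)$, an independent set meets a removed set $\mathrm{cl}(J)$ in at most $p|J|\le pq|\mathrm{cl}(J)|$ elements. The sets removed in phase $i$ are disjoint and together contain $\mathcal V_{i+1}$. So independent subsets of $\mathcal V_{i+1}$ have size at most $pq^{(i)}n=2pq^{(i+1)}n$.

(b) Fix $X$, and let $R$ be one sample. If a nonempty independent $J$ is not dense, then $\mathbb E\,2^{|R\cap\mathrm{cl}(J)|}\le e^{|J|}$. Hence
$$\Pr\big[|R\cap\mathrm{cl}(J)|\ge m|J|\big]\le(e2^{-m})^{|J|}.$$
Take $m=C\log n$ with $C$ large. There are at most $n^j$ sets of size $j$. So with probability at least $1-\delta/2$, none of these events occurs for any sample drawn by the procedure.

In a greedy cover, the part of $R$ still uncovered when $J$ is chosen lies in $\mathrm{cl}(J)$. If no member is dense, each member therefore covers at least a $1/m$ fraction of what remains. Such a cover has at most $m\ln n+1$ members.

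Let $f^*(R)=\max_{T\subseteq R}f(T)$. By Lemma 1(b) and (c), every sample in the last batch of a phase has $f^*(R)=O(\log^2n)\,ALG$. Since $\sigma\le1$ implies $c\ge1/2$, we have $f^*\le2n^2M$. By Hoeffding's inequality, with probability at least $1-\delta/2$ the average of $f^*$ over every batch is within $M$ of its expectation. Finally, $F(q\mathbf 1_U)\le\mathbb Ef^*(R(q\mathbf 1_{\mathcal V_i}))$ for all $U\subseteq\mathcal V_i$. ∎

*Proof of Theorem 4.* Take $\delta=1/20$ and compute the layers. On each $\mathcal V_i$, run Algorithm 3 with $r=2$ and all rates equal to $q^{(i)}$. Also record $\frac12\mathbf 1_J$ for every member $J$ of a greedy cover of $\mathcal V$. Let $Q$ be optimal, and let $a>0$ be a small constant.

*Case 1: $\varepsilon\le a/\log^4n$.* Put $\Lambda=\Lambda_0+2$. Then $\sigma L\Lambda\le\delta$. The estimates are accurate and Lemma 6(b) holds, together with probability at least $9/10$.

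In each run, $F(\bar x^1)\le\Lambda_0\tau$, and $\bar x^\ell=x^{\ell-1}$ for $\ell\ge2$. Induction using (2) gives
$$F(x^\ell)\le F(y^\ell)+(\Lambda_0+2\sigma\Lambda\ell)\tau\le\Lambda\tau.$$
So Theorem 1 applies. By Lemma 6(a) and the Cauchy–Schwarz inequality, $\sum_\ell\sqrt{b_\ell/q^{(i)}}\le\sqrt{20Lpn}$. Lemma 5 then gives
$$f(Q\cap\mathcal V_i)=O\big(p+\log^2n+\varepsilon\sqrt{pn}\log^{7/2}n\big)\tau.$$
Combining the layers by Lemma 1(b), we get $OPT=O(\rho\log^5n)\,ALG$.

*Case 2: $\varepsilon>a/\log^4n$.* Let $m=\lceil\sqrt{pn}\rceil$, and take the first $m$ members of the greedy cover of $\mathcal V$, or all of them if there are fewer. Let $Q'$ be the part of $Q$ that they miss. If $Q'\ne\emptyset$, each of these $m$ members is a base of a set containing $Q'$, and one of them has size at most $n/m$. Hence $|Q'|\le pn/m\le m$.

So $Q$ is a union of at most $2m$ sets, each a singleton or a subset of a member. By Lemma 1(b) and (c),
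$$OPT\le c^{-\lceil\log2m\rceil}\cdot2m\cdot\frac4{c^2}ALG=O\big((pn)^{\kappa/2}\big)ALG=O(\rho\log^4n)\,ALG.\qquad∎$$

## 5 Lower Bounds

Both proofs use the same standard argument. The instance depends on a random hidden set $H$. We exhibit *null oracles*, independent of $H$, that answer any fixed query correctly except with probability $n^{-\omega(1)}$.

Count the output as a query, fix the random bits, and run the algorithm on the null oracles. By a union bound, with probability $1-n^{-\omega(1)}$ the run on the true instance is identical. Averaging then yields a fixed hard instance.

### 5.1 Independence System Constraints

**Theorem 5.** *Fix $c_0>0$, and let $c_0\le c\le1$ and $1\le p\le n$. For large $n$, every algorithm with polynomially many queries has ratio at least $\rho/\log^{O(1)}n$ for monotone $c$-submodular functions under $p$-independence systems. The hidden constant depends only on $c_0$.*

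*Proof.* Let $t=\lceil\log^2n\rceil$. We may assume $p\le n/t^2$, because lowering $p$ to this value changes $\rho$ by a polylogarithmic factor. Put $s=\lfloor\sqrt{n/p}\rfloor$ and $k=\lfloor ps\rfloor$. Then $t\le s\le k\le n/2$, $ks\le n$, and $k\ge\sqrt{pn}/4$. For a uniformly random $k$-set $H$, let
$$\mathcal I=\{S:|S|\le s\}\cup2^H.$$
A set of size at most $s$ is its own only base. Every base of a larger set has size between $s$ and $k$. So $\mathcal I$ is a $p$-independence system.

The null independence oracle accepts exactly the sets of size at most $s$. It errs on a fixed query with probability at most $(k/n)^s\le2^{-t}$. Taking $f(S)=|S|$ already gives the lower bound $\Omega(k/s)=\Omega(p)$.

For the second term of $\rho$, assume $c<1$. Put
$$\varepsilon_1=\min\{\varepsilon,1/\log n\},\quad c_1=1-\varepsilon_1,\quad a=c_1/\varepsilon_1\ge1,\quad D(S)=t+2k|S|/n,$$
and define the monotone function
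$$h(S)=\max\{aD(S),\ (a-1)D(S)+|S\cap H|\}.$$
The function $g(S)=aD(S)+|S\cap H|$ is modular, and $c_1g\le h\le g$ because $c_1=a/(a+1)$. Hence $h$ is $c_1$-submodular.

Let $\nu=\kappa/\log(2/c_1)\in[1,\kappa]$ and $f=h^\nu$. Then
$$f(A\cup B)+f(A\cap B)\le[h(A\cup B)+h(A\cap B)]^\nu\le c_1^{-\nu}2^{\nu-1}[f(A)+f(B)].$$
Since $c_1^{-\nu}2^{\nu-1}=1/c$, the function $f$ is $c$-submodular.

The null value oracle returns $(aD(S))^\nu$. It errs only if $|S\cap H|>t+2\mu$, where $\mu=k|S|/n$. Hoeffding's comparison of sampling with and without replacement [15] gives $\mathbb E\,2^{|S\cap H|}\le e^\mu$. So the error probability is at most $2^{-t}$.

When no null answer is wrong, the output has size at most $s$ and value at most $(3at)^\nu$. Meanwhile $OPT\ge f(H)\ge k^\nu$. The ratio is therefore
$$\Omega\Big(\big(\varepsilon_1\sqrt{pn}/(12t)\big)^\nu\Big).$$
Since $\nu\ge\kappa-O(1/\log n)$, we have $(pn)^{\nu/2}=\Omega((pn)^{\kappa/2})$. If $\varepsilon\le1/\log n$, then $\nu=1$ and $\varepsilon_1^\nu=\varepsilon$. Otherwise $\varepsilon_1^\nu\ge\log^{-\kappa}n$. In both cases the ratio is $\Omega(\varepsilon(pn)^{\kappa/2}/\log^{3\kappa}n)$. ∎

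### 5.2 The Unconstrained Problem

**Theorem 6.** *Let $0<c<1$ and let $n$ be large. For every algorithm with polynomially many queries, there is a $c$-submodular function on which, without any constraint, its expected value is at most*
$$\Big(\frac{c^2}4+O\Big(\frac{\log n}{(1-c)\sqrt n}\Big)\Big)OPT.$$

*Proof.* We may assume that $n$ is even, by letting $f$ ignore one element. Let $H$ be a random half of $\mathcal V$. Put $\xi(S)=2|S\cap H|/n$ and $\chi(S)=2|S\setminus H|/n$. The function $h=\xi(1-\chi)$ is a directed cut function, so it is submodular. Define
$$\omega(S)=c^{[\xi(S)<1]+[\chi(S)>0]},\qquad f_1=\omega h,$$
where the brackets are indicators.

Passing to a superset or to a subset lowers the exponent of $\omega$ by at most one. So $c\,\omega(A\cup B)$ and $c\,\omega(A\cap B)$ are both at most $\omega_0=\min\{\omega(A),\omega(B)\}$. It follows that
$$c\,[f_1(A\cup B)+f_1(A\cap B)]\le\omega_0[h(A)+h(B)]\le f_1(A)+f_1(B).$$

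Let $d=\log n/\sqrt n$, and call $S$ *balanced* if $|\xi(S)-\chi(S)|\le d$. With $w=|S|/n$, put $f_2(S)=c^2w(1-w)$ for balanced $S$, and $f_2(S)=f_1(S)$ otherwise.

We check that $|f_2-f_1|\le d$ on balanced sets. If $\omega(S)=c^2$, this follows from $|h-w(1-w)|\le|\xi-w|+|\chi-w|\le d$. Otherwise $\xi=1$ or $\chi=0$, and both values lie in $[0,d]$.

Now let $f=f_2+2d/\varepsilon$. Replacing $f_1$ by $f_2$ reduces the slack in (1) by at most $4d$, and the added constant raises it by $4d$. So $f$ is $c$-submodular, and $OPT\ge f(H)\ge1$.

The null oracle returns $c^2w(1-w)+2d/\varepsilon$, which is at most $c^2/4+2d/\varepsilon$. It is correct on balanced sets. By Hoeffding's inequality, a fixed set is unbalanced with probability at most $2e^{-d^2n/8}=n^{-\omega(1)}$. ∎

## 6 Conclusion

For $c$ bounded away from zero, the best ratio obtainable from the zero order coefficient alone under a $p$-independence system is $p+(1-c)(pn)^{\kappa/2}$, up to polylogarithmic factors. A ratio of $O(p)$ survives until $1-c$ reaches roughly $\sqrt{p/n}$. Without a constraint, the best ratio changes from $2$ to $4/c^2$ near $1-c=n^{-1/2}$. We leave open the exact logarithmic factors, and whether the ratio $e/(e-1)$ for monotone functions on matroids survives in the range of Theorem 3.
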